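# A Short Proof of the Performance Bound for Generalized Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized value iteration (GVI), introduced by Kozuno, Uchibe, and Doya, contains value iteration, advantage learning, and dynamic policy programming as special cases. Their main theorem bounds the loss of the policy that GVI produces under approximation errors. We give a short, self-contained proof of this bound for the whole parameter range, with no loss in any constant. A telescoping sum turns GVI into soft value iteration with a growing reward. One contraction inequality then compares each iterate with the fixed point for the current reward, and one identity converts this distance into a policy loss. The same inequality gives the limit of exact GVI. In the boundary case of dynamic policy programming, the original asymptotic formula needs a correction, which we supply.

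## 1 Introduction

Approximate dynamic programming applies a Bellman-type update inexactly, and its theory asks how the errors affect the final policy. For value iteration (VI), the classical answer takes a few lines. The iterates stay near the fixed point of a contraction, and a policy that is greedy for a nearly optimal Q-function is nearly optimal (Singh and Yee 1994; Bertsekas and Tsitsiklis 1996).

Advantage learning (AL; Bellemare et al. 2016) and dynamic policy programming (DPP; Azar, Gómez, and Kappen 2012) add a term that widens the gaps between actions. Kozuno, Uchibe, and Doya (2017), hereafter KUD, placed VI, AL, and DPP in one family, called GVI. Their main theorem bounds the policy loss by norms of weighted *sums* of errors, so errors made at different iterations can cancel. Its proof uses five lemmas and a proposition. Much of that work handles a mismatch: an auxiliary sequence is updated at a varying temperature, but is compared with the fixed point at the limiting temperature.

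We remove the mismatch by changing the point of comparison. We keep the temperature fixed, let the reward grow, and compare each iterate with the fixed point for the *current* reward. This fixed point is Lipschitz in the reward by a one-line argument, and the classical reasoning for VI then goes through.

This paper contains:

- a three-step proof of KUD's performance bound (Theorem 2), with no case distinctions and no comparison between temperatures;
- a short derivation of their formula for the limit of GVI (Theorem 1(i));
- a counterexample to their asymptotic formula for DPP, and a corrected formula (Theorem 1(ii)).

## 2 Preliminaries

### 2.1 Notation

All norms are maximum norms, and inequalities between functions are pointwise. A function of the state is also regarded as a state-action function that ignores the action. Empty sums are $0$, and $0^0=1$.

### 2.2 Markov Decision Processes

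We fix finite state and action sets $\mathcal S$ and $\mathcal A$, a transition kernel $P$, a reward $r$ with $\|r\|\le r_{\max}$, and a discount factor $\gamma\in[0,1)$. Put $V_{\max}:=r_{\max}/(1-\gamma)$. Policies are stationary and may be stochastic. A policy $\pi$ and the kernel $P$ act as averaging operators:

$$(\pi f)(s)=\sum_a\pi(a|s)f(s,a),\qquad (Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s').$$

Besides Banach's fixed-point theorem, we use only the following textbook facts (Puterman 1994). The Q-value function of $\pi$ satisfies $Q^\pi=r+\gamma P\pi Q^\pi$. Some policy $\pi^*$ satisfies $Q^*:=Q^{\pi^*}\ge Q^\pi$ for all $\pi$. With $V^*:=\max_aQ^*(\cdot,a)$, we have $Q^*=r+\gamma PV^*$. We write $A^*:=Q^*-V^*$.

### 2.3 The Mellowmax Operator

For $\beta\in(0,\infty)$, mellowmax (Asadi and Littman 2017) is

$$m_\beta f(s):=\frac1\beta\log\Big(\frac1{|\mathcal A|}\sum_a e^{\beta f(s,a)}\Big),$$

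and $m_\infty f(s):=\max_af(s,a)$. Put $L:=\beta^{-1}\log|\mathcal A|$, with $L=0$ when $\beta=\infty$. Since $m_\beta$ is a non-expansion (Appendix A), the map $f\mapsto r+\gamma Pm_\beta f$ has a unique fixed point $Q^\beta$. In particular, $Q^\infty=Q^*$.

## 3 The Algorithm and Its Guarantees

The two theorems are numbered as in KUD. Their proofs are in the appendices.

### 3.1 Generalized Value Iteration

For $\alpha\in[0,1]$ and $\beta\in(0,\infty]$, GVI is the iteration

$$Q_{k+1}=r+\gamma Pm_\beta Q_k+\alpha(Q_k-m_\beta Q_k).\tag{1}$$

It is VI when $(\alpha,\beta)=(0,\infty)$, AL when $\alpha<1$ and $\beta=\infty$, and DPP when $\alpha=1$.

To describe the last case, let $m_\beta^*f:=\lim_{k\to\infty}m_\beta(kA^*+f)$. This is $m_\beta f$ with the sum, or the maximum, restricted to the actions with $A^*(s,a)=0$. As a limit of non-expansions, $m_\beta^*$ is a non-expansion.

**Theorem 1 (Asymptotics of GVI).** *Let $Q_k$ follow (1) from an arbitrary $Q_0$.*

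*(i) If $\alpha<1$ and $\theta:=\beta/(1-\alpha)$, then*

$$\lim_{k\to\infty}Q_k=m_\theta Q^\theta+\frac{Q^\theta-m_\theta Q^\theta}{1-\alpha}.\tag{2}$$

*For $\beta=\infty$, the right-hand side is $V^*+A^*/(1-\alpha)$.*

*(ii) If $\alpha=1$, let $H$ be the unique solution of $H=Q_0-\gamma PV^*+\gamma Pm_\beta^*H$. Then*

$$Q_k=V^*+H+kA^*-m_\beta\big((k-1)A^*+H\big)+o(1).\tag{3}$$

**Remark 1.** Part (i) is KUD's statement. They state (3) with $Q_0$ in place of $H$, which is false in general (Section 4). Their conclusion that the values of suboptimal actions diverge to $-\infty$ is unaffected, and so is their performance bound.

### 3.2 Performance Bound for Approximate GVI

Approximate GVI (AGVI) allows an arbitrary error function $\varepsilon_k$ in each update:

$$Q_{k+1}=r+\gamma Pm_\beta Q_k+\alpha(Q_k-m_\beta Q_k)+\varepsilon_k.\tag{4}$$

Define

$$N_k:=\sum_{j=0}^k\alpha^j,\qquad G_k:=\sum_{j=0}^k\gamma^{k-j}\alpha^j,\qquad E_k:=\sum_{j=0}^k\alpha^{k-j}\varepsilon_j,\qquad \mathcal E_k:=\sum_{j=0}^k\gamma^{k-j}\|E_j\|.$$

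**Theorem 2 (Performance Bound for AGVI).** *Let $\alpha\in[0,1]$ and $\beta\in(0,\infty]$, and let $Q_k$ follow (4). For every $k\ge0$ and every policy $\pi_k$ with $\pi_kQ_k\ge m_\beta Q_k$,*

$$\|Q^*-Q^{\pi_k}\|\le\frac{\gamma}{(1-\gamma)N_k}\Big(L+2\big(\|Q_0\|+V_{\max}\big)G_k+2\mathcal E_{k-1}\Big).\tag{5}$$

*In particular, if $\|Q_0\|\le V_{\max}$, then*

$$\|Q^*-Q^{\pi_k}\|\le C+\frac{2}{(1-\gamma)N_k}\,(C_k+\mathcal E_k),\tag{6}$$

*where $C:=\frac{\gamma}{1-\gamma}(1-\alpha)L$ and $C_k:=\gamma G_k(2V_{\max}+\alpha L)$.*

**Remark 2.** Inequality (6) is exactly KUD's bound, because

$$\frac1{N_k}=\frac{1-\alpha}{1-\alpha^{k+1}},\qquad G_k=\frac{\alpha^{k+1}-\gamma^{k+1}}{\alpha-\gamma},\qquad \mathcal E_k=\sum_{i=0}^k\gamma^i\Big\|\sum_{j=0}^{k-i}\alpha^j\varepsilon_{k-i-j}\Big\|.$$

Writing the quotients as sums covers $\alpha=1$ and $\alpha=\gamma$ without taking limits.

**Remark 3.** KUD assume $\pi_kQ_k=m_\beta Q_k$. Our hypothesis also admits greedy policies. For finite $\beta$ it admits the Boltzmann policy $\pi_k\propto e^{\beta Q_k}$ too, since $\beta(\pi_kQ_k-m_\beta Q_k)$ is then the Kullback–Leibler divergence of $\pi_k$ from the uniform policy.

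## 4 A Counterexample for $\alpha=1$

We show that $H$ cannot be replaced by $Q_0$ in (3). Take $\alpha=1$, $\gamma=1/2$, $Q_0=0$, and any $\beta$. There are three states $s,x,y$ and two actions $a,b$. Under both actions, $x$ is absorbing with reward $1$ and $y$ is absorbing with reward $0$. At $s$ the reward is $0$, action $a$ leads to $x$, and action $b$ leads to $y$.

At $x$ and $y$ the two actions have equal values, so the last term of (1) vanishes there. Hence $Q_k(x,\cdot)=2-2^{1-k}$ and $Q_k(y,\cdot)=0$. The gap $g_k:=Q_k(s,a)-Q_k(s,b)$ therefore satisfies $g_0=0$ and $g_{k+1}=g_k+1-2^{-k}$, which gives

$$g_k=k-2+2^{1-k}.$$

Since $A^*(s,a)-A^*(s,b)=1$, formula (3) with $Q_0$ in place of $H$ would give $g_k=k+o(1)$. The correct $H$ has $H(s,a)=-2$ and $H(s,b)=0$, which matches the exact value.

## 5 Related Work

The closest work is KUD's proof, which extends the analysis of DPP by Azar, Gómez, and Kappen (2012). The change of variables in our Step 1 comes from this line of work: our $U_k$ is KUD's $A_kq_k+\alpha^kq_0$, which they obtain by induction. Similar weighted sums are used by Vieillard et al. (2020), Gan, Zhang, and Tan (2022), and Kozuno et al. (2022). Our contribution is the comparison point $Z_k$ of Step 2, which we have not seen used for this problem. It removes KUD's two lemmas on how mellowmax depends on $\beta$, their estimate of the temperature mismatch, and their separate bound on $Q^*-Q^\theta$.

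For $\beta=\infty$ there is no mismatch, and $Z_k$ is simply $N_kQ^*$. In that case, with $Q_0=0$ and $\alpha<1$, inequality (5) is stated by Gan, Zhang, and Tan (2022). Smirnova and Dohmatob (2019) reduce finite $\beta$ to $\beta=\infty$ by treating the softening of the maximum as an approximation error. That reduction costs an extra factor $1/(1-\gamma)$ on $L$, so it does not recover the constant $C$ in (6).

Several later analyses prove finer results than Theorem 2, and we claim no priority for the constants in (5). Kozuno, Uchibe, and Doya (2019) study the same update under the name conservative value iteration. Our comparison with that paper rests on its $\beta=\infty$ case, as restated by Smirnova and Dohmatob, where the error-free term is smaller than ours by a factor of order $1-\gamma$. Vieillard et al. (2020) obtain componentwise bounds through an equivalent regularized scheme. They use separate theorems for $\alpha=1$, where they assume bounded iterates and improve the dependence on the horizon, and for $\alpha<1$, where they measure the loss in the regularized problem. Kozuno et al. (2022) obtain componentwise bounds for $\beta=\infty$ and derive sample complexities. These last two papers follow products of the transition operators of all intermediate policies. Our proof follows one scalar and involves no intermediate policy.

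The remaining ingredients are standard. Step 2 is the usual argument for tracking the fixed points of time-varying contractions (e.g., Bernstein and Dall'Anese 2018). Step 3 adapts the greedy-policy bound of Singh and Yee (1994). The equivalence between reward scale and inverse temperature is familiar from maximum-entropy reinforcement learning (e.g., Haarnoja et al. 2018).

## 6 Conclusion

Up to a state-dependent shift, AGVI is approximate soft value iteration with reward $N_kr$. Following the fixed point for this reward proves KUD's performance bound by the same reasoning as for approximate VI. It also gives the limit of GVI for $\alpha<1$. For $\alpha=1$, the same change of variables identifies the correct constant term in the asymptotic expansion.

## Appendix A. A Lemma on Mellowmax

**Lemma 3.** *For state-action functions $f,g$, a state function $v$, and a policy $\pi$:*

*(a) $m_\beta0=0$ and $m_\beta(f+v)=m_\beta f+v$;*

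*(b) $\|m_\beta f-m_\beta g\|\le\|f-g\|$;*

*(c) $\pi f\le m_\beta f+L$.*

*Proof.* Part (a) and the monotonicity of $m_\beta$ are immediate from the definition. Applying both to $g-\|f-g\|\le f\le g+\|f-g\|$ gives (b). Keeping only the largest term in the definition gives $m_\beta f\ge\max_af(\cdot,a)-L$, which implies (c). ∎

## Appendix B. Proof of Theorem 2

### B.1 Proof Sketch

Step 1 shifts $Q_k$ by a state function, giving a sequence $U_k$ that performs soft VI with reward $N_kr$. Step 2 shows that $U_k$ stays near the fixed point $Z_k$ for that reward. Step 3 compares both $N_kQ^*$ and $N_kQ^{\pi_k}$ with $Z_k$.

### B.2 Proof

**Step 1: sum the updates.** Put

$$w_k:=\sum_{j=0}^k\alpha^{k-j}m_\beta Q_j,\qquad U_k:=Q_k+\alpha w_{k-1}.$$

Then $U_0=Q_0$, and $m_\beta U_k=m_\beta Q_k+\alpha w_{k-1}=w_k$ by Lemma 3(a). Write (4) as

$$(Q_{j+1}-\alpha Q_j)+\alpha m_\beta Q_j=r+\gamma Pm_\beta Q_j+\varepsilon_j.$$

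Multiply by $\alpha^{k-j}$ and sum over $j=0,\dots,k$. The left side becomes $Q_{k+1}-\alpha^{k+1}Q_0+\alpha w_k$, so

$$U_{k+1}=N_kr+\gamma Pm_\beta U_k+\alpha^{k+1}Q_0+E_k.\tag{7}$$

**Step 2: follow the fixed point.** For $c\ge0$, let $Z(c)$ be the fixed point of the $\gamma$-contraction $f\mapsto cr+\gamma Pm_\beta f$. Then $Z(0)=0$. Subtracting two fixed-point equations gives $\|Z(c)-Z(c')\|\le|c-c'|\,r_{\max}+\gamma\|Z(c)-Z(c')\|$, that is,

$$\|Z(c)-Z(c')\|\le|c-c'|\,V_{\max}.\tag{8}$$

Put $Z_k:=Z(N_k)$ and $d_k:=\|U_k-Z_k\|$. By (8), $d_0\le\|Q_0\|+V_{\max}$. By (7) and (8),

$$\begin{aligned}
d_{k+1}&\le\|U_{k+1}-Z_k\|+\|Z_k-Z_{k+1}\|\\
&\le\big(\gamma d_k+\alpha^{k+1}\|Q_0\|+\|E_k\|\big)+\alpha^{k+1}V_{\max}.
\end{aligned}$$

Unrolling this inequality yields

$$d_k\le\big(\|Q_0\|+V_{\max}\big)G_k+\mathcal E_{k-1}.\tag{9}$$

**Step 3: compare the two policies.** For any policy $\pi$, the fixed-point equations of $Q^\pi$ and $Z_k$ give $(I-\gamma P\pi)(N_kQ^\pi-Z_k)=\gamma P(\pi Z_k-m_\beta Z_k)$. Therefore

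$$N_kQ^\pi-Z_k=\sum_{t\ge0}\gamma^{t+1}(P\pi)^tP\,(\pi Z_k-m_\beta Z_k).\tag{10}$$

For $\pi=\pi^*$, the last factor is at most $L$ by Lemma 3(c). For $\pi=\pi_k$, it is at least $-2d_k$, because $\pi_k$ and $m_\beta$ are non-expansions and

$$\pi_kU_k-m_\beta U_k=\pi_kQ_k-m_\beta Q_k\ge0.$$

The averaging operators $(P\pi)^tP$ preserve these constant bounds. Subtracting the two instances of (10) gives

$$0\le N_k(Q^*-Q^{\pi_k})\le\frac{\gamma}{1-\gamma}(L+2d_k).$$

Together with (9), this is (5). To obtain (6), substitute into (5) the three inequalities

$$\|Q_0\|\le V_{\max},\qquad \gamma\mathcal E_{k-1}\le\mathcal E_k,\qquad L\le(1-\alpha)N_kL+2\alpha G_kL.$$

The last holds because $(1-\alpha)N_k=1-\alpha^{k+1}$ and $G_k\ge\alpha^k$. ∎

## Appendix C. Proof of Theorem 1

We use Steps 1 and 2 with all errors equal to zero. By the definition of $U_k$,

$$Q_k=U_k-\alpha m_\beta U_{k-1}\qquad(k\ge1).\tag{11}$$

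**(i)** Put $c:=1/(1-\alpha)$, so that $\theta=c\beta$. We have $N_k\to c$ and $G_k\le(k+1)\max(\alpha,\gamma)^k\to0$. Hence $U_k\to Z(c)$ by (8) and (9). The definition of mellowmax gives $m_\beta(cf)=c\,m_\theta f$, so $cQ^\theta$ solves the equation defining $Z(c)$. By (11),

$$Q_k\to c\,(Q^\theta-\alpha m_\theta Q^\theta),$$

which is (2).

**(ii)** Put $H_k:=U_k-kQ^*$. By Lemma 3(a), $m_\beta U_k=kV^*+m_\beta(kA^*+H_k)$. Since $N_k=k+1$ and $r=Q^*-\gamma PV^*$, equation (7) becomes

$$H_{k+1}=Q_0-\gamma PV^*+\gamma Pm_\beta(kA^*+H_k).$$

Subtract the equation defining $H$ and apply Lemma 3(b):

$$\|H_{k+1}-H\|\le\gamma\|H_k-H\|+\gamma\|m_\beta(kA^*+H)-m_\beta^*H\|.$$

The last term tends to $0$ by the definition of $m_\beta^*$. Thus $\|H_k-H\|$ is bounded, and its upper limit $\ell$ satisfies $\ell\le\gamma\ell$. It follows that $H_k\to H$. Finally, (11) reads

$$Q_k=V^*+H_k+kA^*-m_\beta\big((k-1)A^*+H_{k-1}\big).$$

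By Lemma 3(b), replacing $H_k$ and $H_{k-1}$ by $H$ changes the right-hand side by $o(1)$. This proves (3). ∎
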